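# Multi-level lot sizing with flexible sequences and multiple outputs: a dichotomy for uncapacitated systems

Claude

*Autonomous unpublished manuscript*

This paper studies uncapacitated multi-level lot sizing in which an item may be made by several tasks and a task may yield several items. The input and output coefficients, or *technology*, are fixed and acyclic, and initial inventories are zero. For continuous run sizes and arbitrary non-negative costs, every technology is classified. If three explicit conditions hold, the problem is solvable in polynomial time and its closed convex hull has an extended formulation of polynomial size in the horizon $T$, with degrees depending on the technology. Otherwise the problem is NP-hard, and tight linear formulations need $2^{\Omega(\sqrt T)}$ inequalities in the worst case. For non-speculative costs and either continuous or integer runs, a second dichotomy identifies the product structures that are tractable for all coefficients. They are those in which no item with alternative recipes lies downstream of a task with several outputs.

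**Keywords:** Lot sizing, flexible production sequences, co-production, extended formulations, computational complexity

## 1. Introduction

We study a lot sizing problem in which tasks turn items into other items. Runs of the tasks must be timed so that the demands of $T$ periods are met at the least production, setup and holding cost. An item may be obtainable from several tasks, as happens with alternative recipes and substitutable components. A task may also yield several items at once, as happens with co-products, by-products and disassembly.

Begnaud *et al.* (2009) studied this problem for single-output tasks and strengthened its formulation with cuts based on a lower bound on echelon inventory. They asked when these cuts define facets. They also asked how to treat tasks with several outputs, for which their notion of echelon inventory is unavailable. A more basic question lies behind both: which production systems have a tight formulation of polynomial size at all?

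We answer this question for fixed acyclic systems without capacities or initial stocks. Some such restrictions are unavoidable. Time-varying capacities make the single-item problem NP-hard (Florian *et al.*, 1980), and the uncapacitated problem is NP-hard when the product structure is part of the input (Arkin *et al.*, 1989). Our results are as follows.

1. For continuous runs and arbitrary non-negative costs, three conditions on the coefficients decide the matter. If they hold, there is a polynomial algorithm and a polynomial-size description of the closed convex hull. If one fails, the problem is NP-hard and no such description exists. The latter statement needs no complexity assumption.
2. For non-speculative costs and continuous or integer runs, a product structure is tractable for all coefficients if no item with several recipes lies downstream of a task with several outputs. Every other structure is hard for some coefficients. Thus flexible sequences and multiple outputs are each tractable alone, and remain so together when no flexibility follows the multiple outputs.
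3. The model of Begnaud *et al.* (2009), with its batch outputs and integer runs but without capacities, has a polynomial algorithm and a polynomial-size convex hull formulation for every fixed technology.

The degrees of the polynomials depend on the technology and can be large. NP-hardness is meant in the ordinary sense.

Earlier exact results concern particular systems. Wagner and Whitin (1958) solve the single-item problem, and Barany *et al.* (1984) describe its convex hull. Zangwill (1969) treats serial systems. Melo and Wolsey (2010) and Zhang *et al.* (2012) give tight extended formulations for two levels in series, and Ahmed *et al.* (2016) study the complexity of related concave-cost flows in grids. Hsu *et al.* (2005) solve one-way substitution models with a fixed number of products. Veinott (1969) shows that the extreme plans of Leontief substitution systems supply each item in each period from one source, and our treatment of flexible sequences builds on this idea.

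For multiple outputs, Ağralı (2012) solves the case of a single co-production process. Pamuk *et al.* (2022) obtain hardness results and polynomial cases when there is a choice among processes, and Suzanne *et al.* (2020) do so for a by-product with limited storage. Van den Heuvel (2004) proves that lot sizing with remanufacturing is NP-hard, and our Example 1 is similar in spirit. We know of no earlier classification that covers all technologies.

We use several established techniques. Restricting cumulative production to polynomially many values is a classical device; see Mehiri *et al.* (2026) for a recent account. The passage from a shortest path model to a tight formulation follows Eppen and Martin (1987). Our reductions end in a knapsack argument like that of Florian *et al.* (1980), and the size bound follows the route of Pokutta and Van Vyve (2013) for knapsack polytopes.

Section 2 gives the model and the three conditions. Section 3 constructs the tight formulations, and Section 4 proves the negative results. Section 5 combines them into the two dichotomies. Section 6 lists what remains open.

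## 2. Description and model formulation

A *technology* consists of a set of items $R$, a set of tasks $N$, and non-negative integers $\rho^{i,r}$ and $\sigma^{i,r}$. These are the amounts of item $r$ consumed and produced by one run of task $i$. The *product structure* is the digraph with an arc $r\to i$ when $\rho^{i,r}>0$ and an arc $i\to r$ when $\sigma^{i,r}>0$. We assume that it is acyclic, that every task has an output, and that every item is the output of some task. The technology is fixed throughout, and all constants may depend on it.

An instance consists of a horizon $T$, non-negative integer demands $d^r_t$, and non-negative rational production, setup and holding costs $f^i_t$, $g^i_t$ and $h^r_t$. The problem is

$$\min\ \sum_{t,i}\left(f^i_tx^i_t+g^i_ty^i_t\right)+\sum_{t,r}h^r_ts^r_t, \tag{1}$$

subject to

$$s^r_t=s^r_{t-1}+\sum_i(\sigma^{i,r}-\rho^{i,r})x^i_t-d^r_t,\qquad s^r_0=0, \tag{2}$$

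$$x^i_t\ge0,\quad s^r_t\ge0,\quad y^i_t\in\{0,1\},\quad x^i_t>0\Rightarrow y^i_t=1. \tag{3}$$

A feasible pair $(x,y)$ is a *plan*. Runs are *continuous* unless we require $x$ to be integer.

Let $X^i_t=\sum_{u\le t}x^i_u$ and $D^r_t=\sum_{u\le t}d^r_u$. Up to a constant, the objective equals $\sum_{t,i}(e^i_tX^i_t+g^i_ty^i_t)$, where

$$e^i_t=f^i_t-f^i_{t+1}+\sum_r(\sigma^{i,r}-\rho^{i,r})h^r_t,\qquad f^i_{T+1}=0.$$

The costs are *non-speculative for task $i$* if $e^i_t\ge0$ for all $t$, and *non-speculative* if this holds for every task. Stationary costs with non-negative echelon holding costs are of this kind.

Fix the demands and a class of costs. A *tight formulation* is a polyhedron with an affine map to $(x,y)$ over which the minimum of (1) equals the optimal cost, for every cost vector in the class. Neither the polyhedron nor the map may depend on the costs. Its *size* is its number of inequalities. An extended formulation of the closed convex hull of the plans is tight for all costs.

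### 2.1. Three conditions

The first condition concerns outputs.

**(C1)** *Any two tasks with a common output have proportional output vectors.*

Under (C1), the output sets of the tasks partition the items into *kits*. We rescale items and tasks so that one unit of a task yields one unit of each item in its kit. Integer runs then correspond to multiples of a fixed rational number for each task, and we call these *whole runs*. By acyclicity, the kits can be ordered so that every task consumes only from kits earlier than its own.

The *level* $Y^k_t$ of kit $k$ is the sum of $X^i_t$ over its tasks. Stocks are non-negative exactly when

$$Y^k_t\ge\max_{r\in k}\Big(D^r_t+\sum_i\rho^{i,r}X^i_t\Big)\qquad\forall k,t. \tag{4}$$

We now label the kits, in order, as *primary* or *secondary*. For a kit $k$ already labeled and an item $r\in k$, put

$$\bar\rho^{i,k}=\begin{cases}\min_{r'\in k}\rho^{i,r'}&\text{if $k$ is primary,}\\0&\text{if $k$ is secondary,}\end{cases}\qquad\tilde\rho^{i,r}=\rho^{i,r}-\bar\rho^{i,k}.$$

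The vector $\tilde\rho^i$ is the *residual* of task $i$. It is what remains of the inputs after complete primary kits are removed. A kit is primary if all its tasks have zero residual, and secondary otherwise. Tasks carry the label of their kit.

**(C2)** *All tasks of the same kit $l$ have the same residual, denoted $\tilde\rho^l$.*

Under (C2), we call $l$ a *follower* of $k$ if $\tilde\rho^{l,r}>0$ for some $r\in k$.

**(C3)** *Every kit has at most one follower.*

If all tasks have one output, all kits are primary and the three conditions hold. Table 1 gives other cases. Its second and third rows have the same product structure, so the coefficients matter.

**Table 1.** Four small technologies

| Tasks | First condition that fails |
|---|---|
| $\emptyset\to a+b$; $\ \emptyset\to b$ | (C1) |
| $\emptyset\to a+b$; $\ a+b\to c$; $\ \emptyset\to c$; $\ a\to u$ | none |
| $\emptyset\to a+b$; $\ a+2b\to c$; $\ \emptyset\to c$; $\ a\to u$ | (C2) |
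| $\emptyset\to a+b$; $\ a\to u$; $\ b\to v$ | (C3) |

**Example 1.** Take the first technology in Table 1. Item $b$ has positive integer demands and holding cost 2. Item $a$ has holding cost 0 and a single demand $B$ in period $T$. Every setup costs 1, and the two tasks have unit costs 1 and 0.

A period without a setup must be entered with stock of $b$, at a cost of at least 2. Hence every plan costs at least $T+B$. Equality requires one setup per period, no stock of $b$, and a total of exactly $B$ runs of the first task. This is possible if and only if some of the demands for $b$ sum to $B$.

## 3. Tight formulations

In this section (C1) and (C2) hold. For a secondary kit $k$, constraint (4) becomes

$$Y^k_t\ge D^r_t+\sum_l\tilde\rho^{l,r}Y^l_t\qquad\forall r\in k. \tag{5}$$

For a primary kit $k$, it becomes

$$Y^k_t-\sum_{i\text{ primary}}\bar\rho^{i,k}X^i_t\ge Q^k_t, \tag{6}$$

where

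$$Q^k_t=\sum_{i\text{ secondary}}\bar\rho^{i,k}X^i_t+\max_{r\in k}\Big(D^r_t+\sum_l\tilde\rho^{l,r}Y^l_t\Big). \tag{7}$$

Put $Q^k_0=0$. The *requirement* $q^k_t=Q^k_t-Q^k_{t-1}$ is non-negative. It is determined by the secondary levels in period $t-1$ and the secondary runs in period $t$.

The two kinds of kits call for different information. For a primary kit we record how it is made and ignore the quantity. For a secondary kit we record the quantity and ignore how it was made.

Write the objective as $c\cdot x+g\cdot y$ plus a constant. Let $\Gamma$ be the cone of vectors $x\ge0$ whose stocks are non-negative when there is no demand. Since $f,h\ge0$, we have $c\cdot x\ge0$ on $\Gamma$. Apart from non-speculation where stated, this is the only property of $c$ and $g$ that we use. It guarantees an optimal plan for each feasible $y$.

### 3.1. Primary kits

Let $\mathbf 1^i_u$ denote one unit of task $i$ in period $u$. A *pedigree* of a primary kit $k$, *available in period $t$*, is a vector

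$$P=\mathbf 1^i_u+\sum_{l:\,\bar\rho^{i,l}>0}\bar\rho^{i,l}P^l, \tag{8}$$

where $i$ is a task of $k$, $u\le\min\{t,T\}$, and each $P^l$ is a pedigree of $l$ available in period $u$. It is *supported* by $y$ if all its runs fall on setups of $y$.

A pedigree lies in $\Gamma$ and leaves one kit $k$ in stock from period $u$ onward. The recursion (8) unfolds into a tree of bounded size, so there are $T^{O(1)}$ pedigrees.

**Lemma 1.** *The primary runs of any plan $(x,y)$ can be written as*

$$\sum_k\sum_{t=1}^{T+1}\sum_Pw_{k,t,P}\,P,\qquad w\ge0,\qquad\sum_Pw_{k,t,P}=q^k_t\quad(t\le T), \tag{9}$$

*where $P$ ranges over the supported pedigrees of $k$ available in period $t$. Conversely, every vector of this form satisfies (6).*

*Proof.* The converse follows by adding the stocks of the pedigrees.

For the first statement, the *uses* of a primary kit are its requirements, the amounts consumed by lots of primary tasks, and the final slack in (6), which we date $T+1$. By (6), first-in first-out allocation divides the lots of the kit among its uses so that no use precedes a lot that serves it.

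Given a use of positive size, choose one of the lots serving it with probability proportional to the amount allocated. Repeat this for each input of the chosen lot, and so on. The result is a random supported pedigree.

Weight the distribution obtained from each requirement and each final slack by its size, and call the weights $w$. By induction from the last primary kit to the first, each use receives total weight equal to its size, and therefore so does each lot. ■

For fixed setups and secondary runs, it is thus optimal to serve each $q^k_t$ entirely by a cheapest supported pedigree $P^k_t$ available in period $t$. The terms dated $T+1$ can be dropped because they lie in $\Gamma$. Cost is additive in (8), which gives the following.

**Property 1.** *Cheapest pedigrees can be chosen so that each $P^k_t$ either equals $P^k_{t-1}$ or has the form $\mathbf 1^i_t+\sum_l\bar\rho^{i,l}P^l_t$ with $y^i_t=1$.*

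### 3.2. Secondary kits

Suppose that kit $k$ has a single task, which may run only in prescribed periods. Let $t'+1$ be the first prescribed period after $t$, with $t'=T$ if there is none. Every plan satisfies

$$Y^k_t=Y^k_{t'}\ge\max_{r\in k}\Big(D^r_{t'}+\sum_i\rho^{i,r}X^i_{t'}\Big). \tag{10}$$

Imposing equality in (10), from the last such kit to the first, defines their *least levels*. We consider two settings.

* **Setting A.** Every secondary kit has a single task, and the costs are non-speculative for these tasks. Runs may be continuous or integer. Condition (C2) is automatic here.
* **Setting B.** Condition (C3) holds and runs are continuous.

**Lemma 2.** *In either setting, a set $\mathcal V$ of $T^{O(1)}$ numbers with the following property can be computed from the demands in polynomial time. For every feasible $y$, some optimal plan with setups $y$ has all its secondary levels in $\mathcal V$ and runs at most one task of each secondary kit in each period.*

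*Proof.* Fix $y$ and an optimal plan with these setups.

*Setting A.* Keep the primary runs. Replace the secondary levels by the least levels for the setups $y$, rounding up to whole runs at each step if runs are integer. By (10) and induction, no level increases. The new levels are non-decreasing in $t$ and change only at setups. The plan remains feasible, and its cost does not increase because $e^i_t\ge0$ for secondary tasks.

Each new level is determined by a period $t'$ and one level of each later secondary kit. By induction, it has $T^{O(1)}$ possible values.

*Setting B.* For each primary kit and period, select an item that attains the maximum in (7). Let $\Pi$ be the polyhedron of non-negative secondary runs that satisfy (5), vanish wherever the given plan vanishes, and keep the selected items maximal.

If no supported pedigree of $k$ is available in period $t$, then $Q^k_t=0$ in the given plan, and hence throughout $\Pi$. Every point of $\Pi$ therefore extends to a plan through the pedigrees $P^k_t$. The cost of this extension is affine on $\Pi$, so some vertex of $\Pi$ gives an optimal plan.

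At this vertex, two tasks of one kit never run in the same period. Otherwise, by (C2), production could be shifted between them in either direction.

Call a maximal interval on which a secondary level is constant and positive a *plateau*. Plateaus correspond one-to-one to positive runs, so their values are uniquely determined by the tight constraints. Let $\mathcal V_0$ consist of zero, the numbers $D^r_t$, and all well-defined ratios

$$\frac{D^r_t-D^{r'}_t}{\tilde\rho^{l,r'}-\tilde\rho^{l,r}}.$$

By (C3), the sums over $l$ in (5) and (7) involve at most one kit. A tight constraint that involves a plateau is therefore of one of three kinds.

1. It is a tie in the maximum in (7) between items with different coefficients. Then a plateau of the follower has its value in $\mathcal V_0$.
2. It reads $Y^k_t=D^r_t$. Again the value is in $\mathcal V_0$.
3. It reads $Y^k_t=D^r_t+\tilde\rho^{l,r}Y^l_t$ with $\tilde\rho^{l,r}Y^l_t>0$. We say that it *links* a plateau of $k$ to a plateau of its follower $l$.

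In the third case, let $u$ be the last period of the plateau of $k$. Both terms on the right are non-decreasing in $t$, and (5) holds at $u$. Hence $D^r_u=D^r_t$ and $Y^l_u=Y^l_t$. A plateau of $k$ can thus be linked to only one plateau of $l$, the one containing $u$. It follows that the links form a forest whose paths have at most $2|R|$ edges.

If a link carries two different equations, both hold at $u$, and subtracting them puts the value of the follower's plateau in $\mathcal V_0$. A tree with no value in $\mathcal V_0$ would therefore have one equation per link and no others. It would have fewer equations than plateaus, contradicting uniqueness.

Every plateau value is consequently obtained from $\mathcal V_0$ by at most $2|R|$ maps of the form $v\mapsto D^r_t+\tilde\rho^{l,r}v$, with $\tilde\rho^{l,r}>0$, or their inverses. This gives $O(T^{2|R|+1})$ values. ■

### 3.3. A shortest path formulation

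**Theorem 1.** *Suppose that (C1) and (C2) hold and runs are continuous. In Setting A and in Setting B, the problem is solvable in polynomial time and has a tight formulation of size $T^{O(1)}$. In Setting B, the closed convex hull of the plans has an extended formulation of size $T^{O(1)}$.*

*Proof.* We build a network with layers $0,\dots,T$. A node specifies a level in $\mathcal V$ for each secondary kit, and a pedigree or the symbol "none" for each primary kit. The only node in layer 0 has zero levels and no pedigrees. An arc from layer $t-1$ to layer $t$ consists of the following choices.

1. The setups $y_t$ are chosen.
2. New secondary levels in $\mathcal V$ are chosen, satisfying (5) and no smaller than the old ones. Each increase is assigned to one task of the kit that is set up.
3. The primary kits are treated in order. Each keeps its entry, or replaces it by $\mathbf 1^i_t+\sum_l\bar\rho^{i,l}P^l$, where $i$ is one of its tasks, $y^i_t=1$, and the $P^l$ are the current pedigrees.

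These choices determine the requirements $q^k_t$. We retain the arc only if every kit with $q^k_t>0$ has a current pedigree $P^k$. The arc is labeled with the vector consisting of $y_t$, the secondary runs of period $t$, and $\sum_kq^k_tP^k$.

By Lemma 1, the labels along any path from layer 0 to layer $T$ add up to a plan. By Lemmas 1 and 2 and Property 1, for every feasible $y$ some path gives an optimal plan with those setups. The network has $T^{O(1)}$ arcs and does not depend on the costs. A shortest path therefore solves the problem, and the polytope of unit flows is a tight formulation.

In Setting B, add the cone $\Gamma\times\{0\}$, which is described by $O(T)$ inequalities, to the image of this polytope. If $c$ is non-negative on $\Gamma$, then $c\cdot x+g\cdot y$ has the same minimum over this sum as over the plans, for $g$ of any sign. Otherwise both infima are $-\infty$. The sum is therefore the closed convex hull. ■

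### 3.4. Integer runs

With batch outputs and integer runs, a requirement cannot always be served by one pedigree. However, only a polynomially bounded quantity needs different treatment.

**Theorem 2.** *Suppose that (C1) holds and runs are integer. In Setting A, the problem is solvable in polynomial time and has a tight formulation of size $T^{O(1)}$. If all kits are primary, the closed convex hull of the plans has an extended formulation of size $T^{O(1)}$.*

*Proof.* Each entry of a pedigree is a sum of products of boundedly many coefficients. Hence there is a fixed positive integer $M$ such that $MP$ consists of whole runs for every pedigree $P$.

Take the plan given by Lemma 2 and decompose its primary runs as in (9). Split each weight $w$ into a *bulk* $M\lfloor w/M\rfloor$ and a *remainder* smaller than $M$. Let $\hat x$ be the sum of the remainder terms. For $t\le T$, let $\hat q^k_t$ be the sum of the remainders of the weights $w_{k,t,P}$. Then:

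* $\hat x$ consists of whole runs, because the plan and the bulk do;
* $\hat x$ satisfies (6) with the cumulative sums $\hat Q$ of $\hat q$ in place of $Q$;
* $q^k_t-\hat q^k_t$ is a non-negative multiple of $M$;
* the totals of $\hat x$ and $\hat q$ are $T^{O(1)}$, because there are $T^{O(1)}$ weights.

Replace the bulk by $\sum_{k,\,t\le T}(q^k_t-\hat q^k_t)P^k_t$. The plan stays feasible and integer, and its cost does not increase.

The cumulative sums $\hat X_t$ and $\hat Q_t$ are polynomially bounded multiples of a fixed rational number. We can therefore add them to the nodes of the network. An arc now also chooses whole runs $\hat x_t$ of primary tasks that are set up, and amounts $\hat q_t\ge0$, subject to the second and third properties above. Its label includes $\hat x_t$, and the current pedigrees are needed and used only for $q_t-\hat q_t$. The rest of the proof of Theorem 1 applies unchanged. ■

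## 4. Hard technologies

We now show that the failure of any one condition creates an implicit knapsack constraint.

**Theorem 3.** *Let runs be continuous or integer.*

*(a) If (C1) or (C2) fails, the problem with non-speculative costs is NP-hard. Moreover, there are demand sequences of arbitrarily large length $T$ for which every tight formulation for these costs has size $2^{\Omega(\sqrt T)}$.*

*(b) If (C1) and (C2) hold but (C3) fails, the same conclusions hold for arbitrary non-negative costs.*

The proof occupies the rest of the section.

### 4.1. A common reduction

An instance of Subset Sum consists of positive integers $a_1,\dots,a_m$ and $B$, with $B<W=\sum_na_n$. We write $a(S)=\sum_{n\in S}a_n$. An *encoding* of the instance specifies:

* demands over $O(m)$ periods, which we may number from $0$ or $-1$;
* the periods in which each task is *permitted* to run;
* distinct variables $u_1,\dots,u_m$ among the permitted runs;
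* one or two objectives made of non-negative production and holding costs.

Let $\Pi$ be the polyhedron of continuous permitted runs that meet the demands. Let $F\subseteq\Pi$ consist of the points that minimize the first objective and then the second. We require that $F\ne\emptyset$ and:

**(E1)** Every point of $F$ satisfies $u_n\le a_n$ for all $n$, and $\sum_nu_n\ge B$.

**(E2)** If $a(S)=B$, then $F$ contains a point with $u_n=0$ for all $n\notin S$.

For integer runs, the point in (E2) must consist of whole runs. In each construction below, the demands and this point are obtained from the $a_n$ and $B$ by sums, differences, maxima and boundedly many successive multiplications by rational constants. Multiplying the $a_n$ and $B$ by a fixed integer therefore makes both integral, and we do not mention this again.

Any objective $\sum e^i_tX^i_t$ with $e\ge0$ is admissible and non-speculative: take $h=0$ and $f^i_t=\sum_{u\ge t}e^i_u$.

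**Lemma 3.** *If encodings can be constructed in polynomial time, the two conclusions of Theorem 3 hold for non-negative costs. If their objectives are non-speculative, the conclusions hold for non-speculative costs.*

*Proof.* The vertices of $\Pi$ have polynomial encoding length. Giving the first objective a sufficiently large weight, of polynomial length, thus produces one objective whose optimal face is $F$. Let $\zeta$ be its minimum. For the same reason, we can compute $\varepsilon>0$ of polynomial length such that every vertex outside $F$ costs more than $\zeta+\varepsilon W$.

Give $u_n$ the setup cost $\varepsilon a_n$. Give other permitted runs the setup cost zero, and all remaining runs the setup cost $\zeta+\varepsilon W$.

Consider a plan of cost at most $\zeta+\varepsilon B$, and let $S$ index its distinguished setups. It uses only permitted runs. The cheapest vertex of the face $\{u_n=0,\ n\notin S\}$ must lie in $F$, so $a(S)\ge B$ by (E1). The cost bound then gives $a(S)=B$. Conversely, by (E2), each $S$ with $a(S)=B$ gives a plan of cost $\zeta+\varepsilon B$. This proves NP-hardness.

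For the size bound, take a solvable instance and a tight formulation. Let $G$ be the optimal face of the formulation for the costs above. For any rational vector $b$, change the distinguished setup costs to $\varepsilon(a_n+\eta b_n)$. For all small rational $\eta>0$, the optimal cost changes by $\varepsilon\eta\min\{b(S):a(S)=B\}$. The value of the formulation changes by $\varepsilon\eta$ times the minimum of $\sum_nb_ny_n$ over $G$, where $y_n$ is the setup variable of $u_n$. These changes agree for every $b$, so $G$ projects onto

$$\operatorname{conv}\Big\{y\in\{0,1\}^m:\sum_na_ny_n=B\Big\}. \tag{11}$$

Now take binary variables $\xi_p,\bar\xi_p$ for $p\le\nu$, and four binary variables $\pi^{11},\pi^{10},\pi^{01},\pi^{00}$ for each pair $p<p'$. Impose

$$\xi_p+\bar\xi_p=1,\quad\pi^{11}+\pi^{10}+\bar\xi_p=1,\quad\pi^{11}+\pi^{01}+\bar\xi_{p'}=1,\quad\pi^{11}+\pi^{10}+\pi^{01}+\pi^{00}=1.$$

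Every $\xi$ extends uniquely to a solution, and $\pi^{11}=\xi_p\xi_{p'}$. Adding the equations with distinct powers of 5 as weights gives one equivalent equation in $m=O(\nu^2)$ variables.

For this instance, (11) maps linearly onto the correlation polytope $\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^\nu\}$. Every extended formulation of that polytope has $2^{\Omega(\nu)}$ inequalities (Fiorini *et al.*, 2015). Since $T=O(\nu^2)$, the bound follows. ■

### 4.2. Failure of (C1)

Order the tasks so that the producers of each item precede its consumers. Let $j$ be the first task that violates (C1) together with an earlier task. The earlier tasks satisfy (C1), so they define kits, which we normalize and order as before. Keep one task for each of these kits. No kept task consumes an output of $j$.

Call a kit *overlapping* if it contains an output of $j$. There is at least one such kit. Its task's outputs are not proportional to those of $j$, since otherwise it would be the only overlapping kit and $j$ would violate nothing. Call a kit a *supplier* if $j$ needs it, directly or through kept tasks.

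We select an overlapping kit $k$, and write $U_t=Y^k_t$ and $V_t=X^j_t$.

**Case 1.** Some supplier is overlapping. Let $k$ be the last one, and permit only $j$ and the suppliers. Later suppliers receive nothing from $j$, so their levels are at least fixed positive multiples of $V_t$. These multiples suffice when they have no demand. Put $R'=k$. For $r\in R'$ we obtain

$$s^r_t\le\lambda_rU_t+\gamma_rV_t-D^r_t, \tag{12}$$

with $\lambda_r=1$ and constants $\gamma_r$. Some $p\in k$ is an output of $j$ and has $\gamma_p>0$. Some $b\in k$ is consumed and has $\gamma_b<0$.

**Case 2.** No supplier is overlapping. Let $k$ be the first overlapping kit, and permit only $j$, the suppliers, $k$ and the kits before $k$. Let $R'$ consist of $k$ and the outputs of $j$. No permitted task consumes these items, and only $j$ and the task of $k$ produce them. Thus (12) holds with $\gamma_r=\sigma^{j,r}$ and with $\lambda$ the indicator vector of $k$. Let $p$ be a common output.

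In both cases, scale $j$ so that $\lambda_p=\gamma_p=1$. There is then an item $b\in R'$ with $\lambda_b\ne\gamma_b$. If demand is confined to $R'$, the other permitted tasks can supply all remaining inputs while equality holds in (12). Also, $\gamma_r<0$ only if $\lambda_r=1$.

Use periods $0,\dots,m$, and forbid $j$ in period 0. Item $p$ has demand $H=W\max_r|\gamma_r|$ in period 0 and $a_n$ in period $n$. The objective is $\sum_t(U_t+V_t)$. By (12), it is at least $\sum_tD^p_t$, with equality exactly when $U_0=H$ and the two lots in each period $n$ add up to $a_n$. For such lots, the choice of $H$ gives $\lambda_rU_t+\gamma_rV_t\ge0$ for all $r\in R'$.

Let $u_n$ be the lot of $k$ in period $n$ if $\lambda_b>\gamma_b$, and the lot of $j$ otherwise. Then $\lambda_bU_m+\gamma_bV_m$ is a strictly increasing affine function of $\sum_nu_n$. Give item $b$ a demand in period $m$ equal to the value of this function at $B$.

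The lower bound on the objective is now attained precisely for the vectors $u$ with $0\le u_n\le a_n$ and $\sum_nu_n\ge B$. This is an encoding with a non-speculative objective.

### 4.3. Failure of (C2)

Let (C1) hold, and let tasks $i$ and $j$ of kit $\bar k$ have different residuals. Put $\delta=\rho^i-\rho^j$. Keep $i$, $j$ and one task of each kit before $\bar k$. For a secondary kit, choose a task with non-zero residual.

Use periods $-1,0,\dots,m$. Tasks $i$ and $j$ are permitted in periods $1,\dots,m$. The other kept tasks are permitted in all periods, except as stated in Case 2 below. Every item of $\bar k$ has demand $a_n$ in period $n$.

The first objective is $\sum_tY^{\bar k}_t$. At its minimum, the lots of $i$ and $j$ in period $n$ are $u_n$ and $a_n-u_n$. Put $z=\sum_nu_n$. Given $u$, the least levels (10) minimize all other levels simultaneously. Their final values are convex piecewise linear functions of $z$ alone. We shall choose demands so that one least level $\Phi(z)$ has a breakpoint at $z=B$.

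Let $k$ be the last kit on which the two residuals differ. On every secondary kit between $k$ and $\bar k$ we have $\delta=0$, and such a kit is consumed only by secondary tasks. By backward induction, its final level does not depend on $z$. Primary tasks consume equal amounts of all items in $k$, and none if $k$ is secondary. Hence the least final level of $k$ is

$$Y^k_m=\phi(z)+\max_{r\in k}\left(D^r_m+b_r+\delta_rz\right), \tag{13}$$

where the $b_r$ do not depend on $z$, the function $\phi$ is convex, and $\phi=0$ if $k$ is secondary.

**Case 1.** The vector $\delta$ is not constant on $k$. Choose non-negative demands for the items of $k$ in period $m$ so that all terms of the maximum in (13) agree at $z=B$. Then $\Phi=Y^k_m$ has a breakpoint at $B$.

**Case 2.** The vector $\delta$ is constant on $k$. Since the residuals differ, $k$ is secondary and the constant is non-zero. With no demand for $k$, (13) is a non-constant affine function $w(z)$.

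Starting at $k$, move upstream through secondary inputs of kept tasks for as long as possible. This ends at a secondary kit $l$, possibly $k$ itself, whose kept task $i'$ consumes only from primary kits. Its residual is non-zero, so $\rho^{i'}$ is not constant on some primary kit $k'$.

If $l=k$, permit its task only in period $-1$. Otherwise permit the task of $k$ only in period 0, and forbid $i'$ in period 0. In either case, the least levels satisfy $Y^k_0=w(z)$ and $Y^l_{-1}=\beta w(z)$ for a constant $\beta>0$. In period $-1$, only $l$ and primary kits have positive least levels. These levels therefore use only permitted runs, and

$$Y^{k'}_{-1}=\theta w(z)+\max_{r\in k'}\left(D^r_{-1}+\rho^{i',r}\beta w(z)\right)$$

for a constant $\theta\ge0$. Choose non-negative demands for $k'$ in period $-1$ so that all terms of this maximum agree at $z=B$. They do not affect later kits. Then $\Phi=Y^{k'}_{-1}$ is convex and has a breakpoint at $B$.

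In both cases, choose $\tau$ strictly between the one-sided derivatives of $\Phi$ at $B$. The second objective is the level represented by $\Phi$, plus $|\tau|X^i_m$ if $\tau\le0$, or plus $\tau X^j_m$ if $\tau>0$. Since $X^i_m=z$ and $X^j_m=W-z$, its minimum for given $u$ is $\Phi(z)-\tau z$ plus a constant. This is least exactly at $z=B$. Properties (E1) and (E2) follow, and both objectives are non-speculative.

### 4.4. Failure of (C3)

Let (C1) and (C2) hold. Let $k$ be the first kit with at least two followers, and let $l_1$ and $l_2$ be its first two followers, in that order. Keep one task for each kit up to $l_2$, and write $\rho^l$ for the inputs of the task kept for $l$. Put $U_t=Y^{l_1}_t$ and $V_t=Y^{l_2}_t$.

The objective will be the sum of certain stocks, and its minimum will be zero. We say that these stocks are *forced to zero*.

If $k$ is secondary, temporarily add to it a fictitious item that no task consumes. Whether $k$ is primary or secondary, $\rho^{l_1}$ and $\rho^{l_2}$ are now non-constant on $k$, while the inputs of every other kept task are constant on $k$.

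Two non-constant functions on a set both differ on some pair of points. Indeed, take two points where the first differs. Every point differs from one of these two under the first function, so if no pair worked, the second function would be constant. We can therefore choose $b,b'\in k$ with

$$\lambda=\rho^{l_1,b}-\rho^{l_1,b'}>0,\qquad\gamma=\rho^{l_2,b}-\rho^{l_2,b'}\ne0.$$

Item $b$ is real, since it is consumed. Force the stock of $b'$ to zero in all periods. Then

$$s^b_t=E_t-\lambda U_t-\gamma V_t,\qquad\text{where }E_t=D^{b'}_t-D^b_t. \tag{14}$$

Let $\alpha\ge0$ be the least level of $l_1$ needed for one unit of $l_2$, and put $H=\alpha\lambda W/|\gamma|$. Use periods $0,\dots,2m$. Permit $l_1$ in period 0 and the odd periods, $l_2$ in the positive even periods, and the other kept tasks always. Let $u_n$ be the lot of $l_1$ in period $2n-1$. Force the stock of $b$ to zero in the even periods, and set

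$$E_0=\lambda H,\qquad E_{2n-1}=E_{2n-2}+\lambda a_n,\qquad E_{2n}=\begin{cases}E_{2n-1}&\text{if }\gamma>0,\\E_{2n-2}&\text{if }\gamma<0.\end{cases}$$

We realize these values by $D^b_t=C(t+1)$ and $D^{b'}_t=C(t+1)+E_t$, where $C$ is a large constant multiple of $W$. Both sequences are non-decreasing.

By (14), we have $U_0=H$ and $u_n\le a_n$. The lot of $l_2$ in period $2n$ is $\lambda(a_n-u_n)/\gamma$ if $\gamma>0$, and $\lambda u_n/|\gamma|$ if $\gamma<0$. Put $z=\sum_nu_n$.

**Case 1.** If $\gamma<0$, give each item of $l_2$ the demand $\lambda B/|\gamma|$ in the last period. It is met exactly when $z\ge B$.

**Case 2.** If $\gamma>0$, give each item of $l_1$ the demand $H+B-\alpha\lambda(W-B)/\gamma$ in the last period. It can be met exactly when it is at most

$$U_{2m}-\alpha V_{2m}=H+z-\alpha\lambda(W-z)/\gamma,$$

that is, when $z\ge B$.

Conversely, take any $u$ with $0\le u_n\le a_n$ and $z\ge B$, and the corresponding lots of $l_2$. Working from the last kit to the first, give $k$ the level that makes the stock of $b'$ zero, and give each remaining kit its least level. The choice of $H$ ensures $U_t\ge\alpha V_t$, and the choice of $C$ ensures that the other items of $k$ have non-negative stock. The result is feasible and has objective value zero. Thus (E1) and (E2) hold.

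It remains to remove the fictitious item. If it is not $b'$, simply delete it. If it is $b'$, its only role was to enforce $Y^k_t=D^{b'}_t$, and we enforce this with real items instead.

Choose kits $k_0,k_1,\dots,k_p=k$, each a follower of the preceding one, with only $k_0$ primary. By the choice of $k$, none of $k_0,\dots,k_{p-1}$ has another follower. For $1\le q<p$, force to zero the stock of an item of $k_q$ that $k_{q+1}$ consumes most. This makes $Y^k_t$ a fixed positive multiple of $Y^{k_1}_t$ and leaves the other stocks in these kits non-negative. Let $L_t$ be the level of $k_1$ that gives $Y^k_t=D^{b'}_t$.

Choose $r,r'\in k_0$ with $\mu=\rho^{k_1,r}-\rho^{k_1,r'}>0$. Force both stocks to zero, and set $D^r_t=C'$ and $D^{r'}_t=C'+\mu L_t$. Subtracting the two balances gives $Y^{k_1}_t=L_t$. Conversely, when this holds, one non-decreasing level of $k_0$ makes both stocks zero. It keeps the other stocks of $k_0$ non-negative if $C'$ is a large constant multiple of $mW$.

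This completes the last encoding, and Theorem 3 follows from Lemma 3. ■

## 5. The two dichotomies

Our main result follows by combining Theorem 1, in Setting B, with Theorem 3.

**Theorem 4.** *Fix an acyclic technology, and consider problem (1)–(3) with continuous runs and arbitrary non-negative costs.*

*(a) If (C1), (C2) and (C3) hold, the problem is solvable in polynomial time, and the closed convex hull of its plans has an extended formulation of size $T^{O(1)}$.*

*(b) Otherwise the problem is NP-hard, and there are demand sequences of arbitrarily large length $T$ for which every tight formulation has size $2^{\Omega(\sqrt T)}$.*

When every task has one output, all kits are primary and Setting A places no restriction on the costs. Theorem 2 then gives the following.

**Corollary 1.** *For every fixed acyclic technology with single-output tasks, problem (1)–(3) with integer runs and arbitrary non-negative costs is solvable in polynomial time. The closed convex hull of its plans has an extended formulation of size $T^{O(1)}$.*

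This also covers a fixed number of uncapacitated machines, since a task on each machine can be treated as a separate task.

For non-speculative costs, the boundary can be drawn on the product structure alone. Call an item a *co-product* if it can be reached in that digraph from a task with two or more outputs.

**Theorem 5.** *Fix an acyclic product structure, and consider problem (1)–(3) with non-speculative costs and continuous or integer runs.*

*(a) If every co-product is produced by only one task, then every technology with this structure has a polynomial algorithm and a tight formulation of size $T^{O(1)}$.*

*(b) Otherwise the conclusions of Theorem 3(a) hold for some technology with this structure.*

*Proof.* In (a), two tasks with a common output both have a single output, so (C1) holds. Every secondary kit consists of co-products and therefore has one task. Theorems 1 and 2 apply in Setting A.

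In (b), suppose first that an output of a multiple-output task has a second producer. We can choose their output vectors to be non-proportional, so that (C1) fails.

Otherwise set all positive output coefficients to one, and use distinct powers of two as the positive input coefficients. Then (C1) holds. A task that consumes from a kit with several items consumes them unequally, so every kit downstream of such a kit is secondary.

Take a co-product with two producers. It is not an output of a multiple-output task, so one of its producers, $i$, consumes a co-product $b$. Let $j$ be another producer. If the kit of $b$ is secondary, then $\rho^{i,b}\ne\rho^{j,b}$ shows that the residuals differ. If it is primary, it contains another item $b'$. Uniqueness of binary expansions then gives

$$\rho^{i,b}-\rho^{i,b'}\ne\rho^{j,b}-\rho^{j,b'},$$

and the residuals again differ. Thus (C2) fails. ■

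## 6. Conclusions and future extensions

For uncapacitated acyclic systems with continuous runs and no initial stock, we determined which fixed technologies have tight formulations of polynomial size. On the tractable side, the inputs of a task never need to be allocated among its outputs. It is enough to record how primary kits are made and how much of each secondary kit has been made. On the other side, no redefinition of echelon inventory, nor any other choice of auxiliary variables, can give a tight linear formulation of polynomial size.

Two finer classifications remain open. For non-speculative costs, our results do not decide individual technologies that satisfy (C1) and (C2), violate (C3), and have a secondary kit with several tasks. For integer runs, they do not decide technologies that satisfy all three conditions when Setting A does not apply.

Our networks are also too large for direct use on big product structures. It would be useful to find the smallest possible degree of the polynomials, and to project the formulations of small subsystems into cuts for capacitated models. Finally, the approximability of the hard technologies is not addressed by our reductions.
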